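# A Slab Proof of Normal Contraction for Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow induces a Riemannian metric on its data space. According to the main theorem of Dombrowski, Gerken and Kessel (2021), the inverse of this metric vanishes in the directions normal to a thin data manifold if the flow is well trained. We give a short proof. Under the hypotheses of the theorem, the inverse flow maps each component of the data manifold between two parallel hyperplanes, which must be far enough apart to enclose probability mass. The proof needs no determinant and no volume of the data manifold, and it yields the optimal quadratic rate. Since the original hypotheses admit more than one reading, we also determine what remains true under weaker ones.

## 1. Introduction

The volume of a sheet of paper says little about its thickness unless its area is known. It is easier to place the sheet between the parallel jaws of a caliper and read off their distance.

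A similar choice arises for counterfactual explanations. Dombrowski et al. (2021) generate these by gradient ascent in the base space of a normalizing flow. To first order, this multiplies the gradient in data space by an inverse metric $\gamma^{-1}$. Their main result, Theorem 2 of that paper, states that the normal entries of $\gamma^{-1}$ vanish with the thickness of the data manifold. Their proof estimates the volume of the data manifold in the base space. In this paper, we measure its width instead.

The paper makes three contributions:

- We prove the theorem from the product rule, Jensen's inequality and the volume of a box. The bound is explicit, uniform on the data manifold, and valid for any finite training error.
- We prove convergence in probability under weaker assumptions on the coordinates or the metric.
- We show by examples that the rate is optimal and that the looser readings of the pointwise statement are false.

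## 2. Thin Data Manifolds

Let $X=Z=\mathbb R^N$ and let $g:Z\to X$ be a smooth diffeomorphism. It pushes a base density $q_Z\le C$ forward to a density $q_X$. We use the same symbol for a density and its measure, so that $q_X(A)=q_Z(g^{-1}(A))$.

The data density $p_X$ is carried by an open set

$$S=\mathcal D\times B_{\delta_1}\times\dots\times B_{\delta_{N-n}}\subset X ,$$

where $\mathcal D$ is an $n$-dimensional manifold with local coordinates $x_\parallel$, and $B_{\delta_i}$ is an interval with coordinate $x_\perp^i\in(-\delta_i,\delta_i)$. Let $m$ be the number of components of $\mathcal D$. The case $m=\infty$ is treated in Supplement A.3.

Write $z(x)$ for the map $g^{-1}$ in the coordinates $x=(x_\parallel,x_\perp)$. The induced metric and its inverse in these coordinates are

$$\gamma_{ab}=\partial_a z\cdot\partial_b z,\qquad \gamma^{-1}=\frac{\partial g}{\partial z}\frac{\partial g}{\partial z}^{T}. \tag{1}$$

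Dombrowski et al. (2021) assume a product metric and choose Gaussian normal coordinates. We spell out these two hypotheses.

**(P) Product metric.** On $S$,

$$\gamma=\gamma_{\mathcal D}(x_\parallel)+\sum_i\gamma_{B_{\delta_i}}(x_\perp^i)\,(\mathrm dx_\perp^i)^2 .$$

**(G) Gaussian normal coordinates.** The $x^i_\perp$-lines leaving $\mathcal D$ are affinely parametrized geodesics of $\gamma$, normal to $\mathcal D$ and scaled to have parameter range $(-\delta_i,\delta_i)$.

Geodesics have constant speed. Hence (P) and (G) together imply that each $\gamma_{B_{\delta_i}}$ is constant on $S$.

The original proof obtains the block form of $\gamma$ from the product assumption, so that assumption refers to $\gamma$. The original text does not specify the metric in (G). We treat $\gamma$ first and then allow arbitrary coordinates on the intervals, which includes flat arclength.

In a limit $\delta_i\to0$, we fix $q_Z$, $m$ and the bound $\epsilon$ on the training error. The flow, the data density and the other radii may vary freely.

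## 3. Construction of the Slab

A *slab of width $w$* is the region between two parallel hyperplanes at distance $w$. To find one that contains the data, consider the base-space velocity of the $i$-th normal coordinate line,

$$v=\frac{\partial z}{\partial x_\perp^i},\qquad |v|^2=\gamma_{B_{\delta_i}} .$$

The key observation is that $v$ is the same vector at all points of a component of $S$. The coordinate $x^i_\perp$ is therefore an affine function of $z$ there, and the component lies in a slab of width $2\delta_i|v|$. A narrow slab has little mass, so $|v|$ must be at least of order $1/\delta_i$.

## 4. Theoretical Analysis

Supplement A.1 turns this observation into a proof of the theorem of Dombrowski et al. (2021), in the following quantitative form.

**Theorem 1.** *Assume (P), (G) and $\mathrm{KL}(p_X,q_X)<\epsilon<\infty$. Then, everywhere on $S$,*

$$\gamma^{-1}=\operatorname{diag}\big(\gamma_{\mathcal D}^{-1},\gamma_{B_{\delta_1}}^{-1},\dots,\gamma_{B_{\delta_{N-n}}}^{-1}\big)\qquad\text{and}\qquad\gamma_{B_{\delta_i}}^{-1}<K^2\delta_i^2 ,$$

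*where $K$ depends only on $q_Z$, $\epsilon$ and $m$. In particular, $\gamma^{-1}_{B_{\delta_i}}\to0$ uniformly as $\delta_i\to0$.*

For the standard Gaussian base density, one can take $K=\sqrt{2/\pi}\,m\,e^{\epsilon}$ in every dimension.

The original proof first bounds $q_X(S)$ from below. It then passes to the Riemannian volume element, factors the determinant, splits the integral over the factors of $S$, and concludes with a limit argument. The resulting inequality, numbered (12) there, controls only the *product* of the volumes of the factors. To single out one factor, one also needs upper bounds on the others, which are not among the hypotheses. The slab proof keeps the lower bound on $q_X(S)$ and replaces the remaining steps. The sizes of the other factors never enter.

The next result is not needed for Theorem 1. It covers the weaker readings of the hypotheses. Let $\gamma^{ii}$ be the diagonal entry of $\gamma^{-1}$ belonging to $x_\perp^i$, which equals $\gamma^{-1}_{B_{\delta_i}}$ under (P).

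**Theorem 2.** *Let $\mathrm{KL}(p_X,q_X)<\epsilon<\infty$. Do not assume (G), but suppose that either*

*(a) (P) holds, or*

*(b) every slice $\{x\in S:x_\perp^i=s\}$ has $(N-1)$-dimensional $\gamma$-volume at most a fixed constant $V$.*

*Then for each $\eta>0$ there is a number $t$, depending only on $\eta,q_Z,\epsilon$ and on $m$ or $V$ respectively, such that*

$$p_X\big(\gamma^{ii}>t^2\delta_i^2\big)\le\eta .$$

*In particular, $\gamma^{ii}\to0$ in probability under the data distribution as $\delta_i\to0$.*

The proof is in Supplement A.2. Condition (b) is the bound on which the volume argument tacitly relies. With it, no product structure of the metric is needed. This is useful because (P) is restrictive: equation (3) below, applied to every $i$, makes each component of $g^{-1}(\mathcal D)$ an open subset of an $n$-plane.

## 5. Examples

We take $N=2$, Cartesian coordinates $(u,s)$ on $X$, a standard Gaussian base density and $S=\mathcal D\times(-\delta,\delta)$. Let $p_X$ be $q_X$ conditioned on $S$, so that $\mathrm{KL}(p_X,q_X)=-\ln q_X(S)$. In the first three examples, $\mathcal D=\mathbb R$.

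**The rate is optimal:** Let $z=(u,as/\delta)$, with $a$ fixed and large enough that $\mathrm{KL}<\epsilon$. Both (P) and (G) hold, and $\gamma_{B_\delta}^{-1}=\delta^2/a^2$. Here $\mathcal D$ has infinite length, so the volume inequality gives no information.

**The product assumption must refer to $\gamma$:** Let $g(z)=(z_1+z_2,\delta^2z_2)$. The strip $S$ is a product for the flat metric and $\mathrm{KL}\to0$. However, $\gamma^{-1}$ has the off-diagonal entry $\delta^2\neq0$.

**Pointwise convergence needs (G):** Let $z=(u,s+s^3/\delta^4)$. Then (P) holds and $g^{-1}(S)=\{|z_2|<\delta+1/\delta\}$, so $\mathrm{KL}\to0$. Yet $\gamma^{-1}_{B_\delta}=1$ at $s=0$ for every $\delta$. If the coordinates are normal only for the flat metric, the pointwise statement is therefore false, and Theorem 2(a) takes its place.

**A block-diagonal metric is not enough:** Supplement B winds a strip into a spiral. There (G) holds, $\gamma$ is diagonal and $\mathrm{KL}<\epsilon$, but the normal entry of $\gamma^{-1}$ equals $1$ on all of $S$. Thus (a) and (b) cannot both be dropped from Theorem 2.

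## 6. Related Works

The statement, and the idea of starting from a lower bound on $q_X(S)$, are due to Dombrowski et al. (2021). Their volume argument is the only earlier method of proof known to us. Dombrowski et al. (2024) extend the analysis to autoencoders and generative adversarial networks. Winkler et al. (2026) relate optimization in the base space of diffusion and flow models to Riemannian gradient descent.

Closest in technique are Verine et al. (2022), who bound the mass a Lipschitz flow gives to a ball by enclosing its image in another ball. Their bounds concern global Lipschitz constants, whereas a slab isolates one prescribed direction.

Our tools are classical. Identity (2) is the usual formula for the Christoffel symbols. The constancy of $v$ is an elementary instance of the splitting of isometric immersions of products (Moore, 1971). Theorem 2 uses a coordinate form of the coarea formula and the standard entropy inequality (see Kipnis & Landim, 1999, Appendix 1). All of these are derived where they are used.

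## 7. Conclusion

Under the product assumption, each Gaussian normal coordinate is locally an affine function on the base space. The contraction theorem then reduces to the fact that narrow slabs have little mass. The spiral example shows that a small training error alone does not force this contraction. It remains open which architectures or training procedures keep the slice volumes of Theorem 2(b) bounded.

## A. Proofs

### A.1. Proof of Theorem 1

**Theorem.** *Under (P), (G) and $\mathrm{KL}(p_X,q_X)<\epsilon$, the matrix $\gamma^{-1}$ is block diagonal with blocks $\gamma_{\mathcal D}^{-1}$ and $\gamma^{-1}_{B_{\delta_i}}$, and $\gamma^{-1}_{B_{\delta_i}}<K^2\delta_i^2$ with $K=K(q_Z,\epsilon,m)$.*

*Proof.* Inverting (P) block by block gives the first claim. For the second, put $s=x_\perp^i$ and $v=\partial_sz$.

*Step 1: the data lie in slabs.* The product rule applied to (1) gives

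$$2\,\partial_av\cdot\partial_bz=\partial_s\gamma_{ab}+\partial_a\gamma_{sb}-\partial_b\gamma_{sa}=0, \tag{2}$$

because no entry of $\gamma$ depends on $s$ and the row $s$ is constant. The vectors $\partial_bz$ form a basis, so $v$ is constant on each component of $S$. Then $\partial_a(v\cdot z)=\gamma_{sa}$, which is $|v|^2$ for $a=s$ and zero otherwise. On each component, therefore,

$$v\cdot z=|v|^2s+\text{const}. \tag{3}$$

Since $|s|<\delta_i$, the set $g^{-1}(S)$ is covered by $m$ slabs of width $w=2\delta_i\sqrt{\gamma_{B_{\delta_i}}}$.

*Step 2: the slabs carry mass.* By Jensen's inequality,

$$-\epsilon<\mathbb E_{p_X}\ln\frac{q_X}{p_X}\le\ln q_X(S).$$

*Step 3: the slabs are wide.* Choose $R$ with $q_Z(|z|>R)\le\frac12e^{-\epsilon}$. The part of a slab inside the ball $|z|\le R$ fits in a box with sides $w,2R,\dots,2R$. Hence

$$e^{-\epsilon}<q_Z(g^{-1}(S))\le\tfrac12e^{-\epsilon}+mC(2R)^{N-1}w .$$

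This rearranges to $\gamma^{-1}_{B_{\delta_i}}<K^2\delta_i^2$ with $K=4mC(2R)^{N-1}e^{\epsilon}$. $\square$

For the standard Gaussian, every one-dimensional marginal has density at most $1/\sqrt{2\pi}$. Step 3 then shortens to $e^{-\epsilon}<mw/\sqrt{2\pi}$, which gives $K=\sqrt{2/\pi}\,m\,e^\epsilon$.

### A.2. Proof of Theorem 2

**Theorem.** *Under (a) or (b), and $\mathrm{KL}(p_X,q_X)<\epsilon$, the set $A=\{x\in S:\gamma^{ii}>t^2\delta_i^2\}$ has $p_X(A)\le\eta$ for some $t$ depending only on $\eta,q_Z,\epsilon$ and $m$ or $V$.*

*Proof.* Put $s=x^i_\perp$. We first find a bound $V_R$ on the volume of the part of any slice on which $|z|\le R$. In case (b), take $V_R=V$. In case (a), reparametrize the $i$-th interval by $\gamma$-arclength. This preserves the slices and makes the $i$-th block equal to $1$, so (2) and (3) apply. Each component of a slice is thus mapped isometrically and injectively into a hyperplane, and we can take $V_R=m(2R)^{N-1}$.

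Return to the original coordinate $s$. Let $\gamma'$ be $\gamma$ without the row and column $s$, which is the metric of a slice. Cramer's rule gives $\det\gamma=\det\gamma'/\gamma^{ii}$. Thus

$$\mathrm dz=(\gamma^{ii})^{-1/2}\,\mathrm d\sigma\,\mathrm ds ,$$

where $\mathrm d\sigma$ is the volume element of the slice. On $A$, the prefactor is less than $1/(t\delta_i)$, and $s$ ranges over an interval of length $2\delta_i$. Therefore

$$q_X(A)\le q_Z(|z|>R)+2CV_R/t. \tag{4}$$

Next, let $E$ be any measurable set with $q_X(E)\le\beta$, where $\beta>0$. Jensen's inequality gives

$$p_X(E)\ln\frac1\beta-\epsilon<\mathbb E_{p_X}\ln\frac{(1+\mathbf 1_E/\beta)\,q_X}{p_X}\le\ln\Big(1+\frac{q_X(E)}\beta\Big)\le\ln2. \tag{5}$$

Set $\beta=e^{-(\epsilon+\ln2)/\eta}$. Choose $R$, and then $t$, so that both terms on the right of (4) are at most $\beta/2$. Applying (5) to $E=A$ yields $p_X(A)\le\eta$. $\square$

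### A.3. Infinitely Many Components

Theorems 1 and 2(a) also hold for $m=\infty$ if the distribution of the data among the components is held fixed. The constants then depend on this distribution instead of $m$.

For Theorem 1, let $S'$ be a finite union of components with $p_X(S')\ge\frac12$. Since the divergence is finite, $q_X(S')>0$. Inequality (5) with $E=S'$ and $\beta=q_X(S')$ gives $q_X(S')>e^{-2\epsilon}/4$. Steps 1 and 3 now apply to $S'$, with this number in place of $e^{-\epsilon}$.

For Theorem 2(a), choose a finite union $S'$ with $p_X(S')\ge1-\eta/2$, and apply (4) and (5) to $A\cap S'$ with $\eta/2$ in place of $\eta$.

Some control of the components is necessary. Let $g$ be the identity of $\mathbb R^2$, let $q_Z$ be Gaussian, and let $\mathcal D=\mathbb R\times2\delta\mathbb Z$. The disjoint open strips of radius $\delta$ cover the plane up to a null set. Then $p_X=q_X\mathbf 1_S$ has $\mathrm{KL}=0$, while $\gamma$ is the identity for every $\delta$.

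## B. Details on the Spiral Example

We use the conventions of Section 5 with $\mathcal D=(0,1)$. Fix $\kappa\in(e^{-\epsilon},1)$, put $a=\delta/(\pi\kappa)$, and identify $Z$ with $\mathbb C$. Define

$$\theta=2\pi+u/a^2,\qquad r=a\theta+s,\qquad h(u,s)=e^{\mathrm i\theta}(a-\mathrm ir)$$

on $U=\{\theta>\pi,\ |s|<\pi a\}$. This is a neighborhood of $\overline S$ on which $r>0$.

**Metric.** We have $\partial_uh=a^{-2}re^{\mathrm i\theta}$ and $\partial_sh=-\mathrm ie^{\mathrm i\theta}$. The metric induced by $h$ is thus $\operatorname{diag}(r^2/a^4,\,1)$. The $s$-lines map to straight lines of unit speed, so (G) holds.

**Flow.** The value of $h$ determines $r$ through $|h|^2=a^2+r^2$, and then $\theta$ modulo $2\pi$. This determines $s=r-a\theta$ modulo $2\pi a$. Since $|s|<\pi a$, it determines $s$ and $u$. Hence $h$ is an embedding of $U$.

Every smooth embedding of the closed unit disc into $\mathbb R^2$ extends to a diffeomorphism of $\mathbb R^2$ (Palais, 1960). Let $\phi$ embed the disc onto a rounded rectangle that contains $\overline S$ and lies in $U$. Extend $\phi$ and $h\circ\phi$ to diffeomorphisms $\Phi$ and $H$. Then $g=\Phi\circ H^{-1}$ satisfies $g^{-1}=h$ on $S$.

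**Training error.** Fix $r$ with $2\pi a+\delta<r<2\pi a+1/a-\delta$. As $s$ runs through $(-\delta,\delta)$, the angle $\theta=(r-s)/a$ sweeps an interval of length $2\pi\kappa$, and $u$ stays in $(0,1)$. So $h(S)$ contains the fraction $\kappa$ of the circle of radius $\sqrt{a^2+r^2}$. These radii exhaust $(0,\infty)$ as $\delta\to0$, and the Gaussian is rotation invariant. Consequently,

$$\liminf_{\delta\to0}q_X(S)\ge\kappa>e^{-\epsilon}.$$

Thus $\mathrm{KL}(p_X,q_X)<\epsilon$ for all small $\delta$, although the normal entry of $\gamma^{-1}$ is identically $1$.
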